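\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,fullpage}
\newcommand{\E}{\mathbb{E}}
\newcommand{\COND}{\mathsf{COND}}
\newcommand{\Weigh}{\mathsf{Weigh}}
\newcommand{\Ratio}{\mathsf{Ratio}}
\newcommand{\Locate}{\mathsf{Locate}}
\newcommand{\scl}{\operatorname{sc}}
\newcommand{\tp}{\mathrm{top}}
\newcommand{\cp}{\mathrm{cap}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}

\title{Equivalence Testing: Sublogarithmic Bounds with Bounded Adaptivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In equivalence testing, one must decide whether two unknown distributions on $[n]$ are equal or at total variation distance at least $\eps$. With conditional samples and fixed $\eps$, this takes $\tilde\Theta(\log n)$ non-adaptive queries and $\tilde\Theta(\log\log n)$ fully adaptive ones. Chakraborty, Chakraborty, Kumar and Meel studied the regime in between. They gave a tester with $\tilde O(\log n/\eps^9)$ queries and one round of adaptivity, that is, two batches of queries.

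We show that two batches suffice to \emph{estimate} the distance within $\pm\eps$, using only $\tilde O(\log^{3/4}n/\eps^8)$ queries. We then determine the complexity of equivalence testing with three batches. For every fixed $\eps\le 1/13$, it is $\tilde\Theta(\log^{8/17}n)$.
\end{abstract}

\section{Introduction}

Comparing two unknown distributions from ordinary samples has a cost polynomial in the size $n$ of their domain. The conditional sampling model~\cite{CFGM,CRS} lets an algorithm name a subset of the domain and receive a sample conditioned on it. In this model, \emph{equivalence testing}, the task of telling equal distributions from far ones, needs only about $\log\log n$ queries~\cite{FJOPS}. The algorithms that achieve this perform a binary search, so their queries cannot be issued in parallel.

Chakraborty, Chakraborty, Kumar and Meel~\cite{CCKM} asked what can be done with a few parallel batches of queries. Their main theorem is a tester with two batches and $\tilde O(\log n/\eps^9)$ queries. Kamath~\cite{Kam} has since shown that $\tilde\Theta(\log n/\eps^2)$ queries are necessary and sufficient in a single batch. He also asked how many rounds it takes to bring $\log n$ down to $\log\log n$.

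We prove two results on this trade-off. The first strengthens the theorem of~\cite{CCKM} in its own model. With two batches we solve the harder problem of estimating the distance, and we use $\tilde O(\log^{3/4}n/\eps^8)$ queries, which is fewer in both parameters (Theorem~\ref{thm:est}). The second, our main result, settles the dependence on $n$ for three batches, up to powers of $\log\log n$. We give a tester with $\tilde O(\log^{8/17}n)$ queries for fixed $\eps$ (Theorem~\ref{thm:test}) and a matching lower bound (Theorem~\ref{thm:lower}). Drawing a sample and then searching for its mass in two stages costs about $\sqrt{\log n}$ queries, so this natural strategy is not optimal.

\section{Notations and Preliminaries}\label{sec:prelim}

The unknown distributions are $P$ and $Q$, and $d_{TV}(P,Q)=\frac12\sum_x|P(x)-Q(x)|$. We write $X\cup y$ for $X\cup\{y\}$, and $\log$ for $\log_2$. The notations $\tilde O$ and $\tilde\Theta$ hide factors polylogarithmic in their argument.

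\begin{definition}[$\COND$ queries]
For $D\in\{P,Q\}$ and nonempty $S\subseteq[n]$, the query $\COND_D(S)$ returns $x\in S$ with probability $D(x)/D(S)$. If $D(S)=0$, it returns a uniform element of $S$.
\end{definition}

\begin{definition}[Bounded adaptivity~\cite{CG,CCKM}]
An algorithm is \emph{$r$-round adaptive} if it makes its queries in $r+1$ batches, each determined by its coins and the answers to the earlier batches.
\end{definition}

\paragraph*{Parameters.} Let $0<\eps\le1/2$. Our algorithms use
\[
\delta=c\eps,\qquad L=\lceil\log(n/\delta)\rceil+1,\qquad \lambda=\lceil C\log(L/\delta)\rceil,
\]
where $c$ is a small absolute constant and $C$ a large one. A quantity is \emph{negligible} if it is at most $(L\lambda/\delta)^{O(1)}e^{-\Omega(\lambda)}$, with implied constants independent of $C$. An event holds \emph{w.h.p.} if it fails with negligible probability. Unless explained otherwise, such statements are Chernoff bounds. All our union bounds are over $(L\lambda/\delta)^{O(1)}$ events.

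The \emph{scale} of $x$ is $\scl(x)=\lfloor\log(1/P(x))\rfloor$, which is $\infty$ if $P(x)=0$. Let $p^*$ be the least $p$ with $P\{y:P(y)\le p\}\ge\delta$. The elements lighter than $p^*$ have total $P$-mass less than $\delta$. Since $p^*\ge\delta/n$, all other elements have scale less than $L$.

\paragraph*{Three subroutines.} The next three lemmas are proved in Appendix~\ref{app}. For $t\in(0,1]$, let $S_t$ contain each element of $[n]$ independently with probability $t$. It is drawn afresh for every query. Let $\pi_t(x)=\Pr[\COND_P(S_t)=x]$, where an empty $S_t$ yields no sample. A set $X$ \emph{beats} $t$ if more than half of $\lambda$ queries $\COND_P(X\cup S_t)$ return an element of $X$.

\begin{lemma}\label{lem:sets}
\begin{enumerate}
\item[(a)] W.h.p., $X$ beats $t$ if $P(X)\ge2t$, and does not if $\max\{P(X),p^*\}\le\delta t/6$.
\item[(b)] If $x\notin Y$, $P(Y)>0$, and all elements of $Y\cup x$ have $P$-mass at most $a$, then $\pi_t(x)\le a/P(Y)$. In particular, $\pi_t(x)\le P(x)/\delta$ if $P(x)>p^*$. Also, $\pi_t\{x:P(x)>2^\lambda t\}\le2^{-\lambda}$.
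\item[(c)] If $0<P(x)\le t$, then $\pi_t(x)\ge P(x)/2$ and
\[
\pi_t(x)\ge(1-2^{-\lambda})\,\frac{tP(x)}{P(x)+t\,P\{y:P(y)\le2^\lambda t\}}.
\]
\end{enumerate}
\end{lemma}

For $D\in\{P,Q\}$ and nonempty $X$, let $\tau_D(X)=D\{y\notin X:D(y)\le D(X)\}$ and
\[
a_D(X,t)=\Pr[\COND_D(X\cup S_t)\notin X],\qquad
b_D(X,t)=\Pr_{y\sim D}[y\notin X,\ \COND_D(X\cup S_t\cup y)\in X].
\]
The subroutine $\Weigh(D,X,I)$ repeats both experiments $\lceil\lambda/\delta^4\rceil$ times for every $t=2^{-i}$ with $i\in I$. If for some $t$ both empirical frequencies $\hat a,\hat b$ are at least $\delta^2/20$, it returns $t\hat b/\hat a$. Otherwise it returns $0$.

\begin{lemma}\label{lem:weigh}
We always have $D(X)\,a_D(X,t)=t\,b_D(X,t)$. If $D(X)/2<t\le D(X)$, both probabilities are at least $\tau_D(X)/6$. W.h.p., $\Weigh$ returns $0$ or $(1\pm\delta)D(X)$, and it returns the latter if $\tau_D(X)\ge\delta^2/2$ and $\lceil\log(1/D(X))\rceil\in I$.
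\end{lemma}

A \emph{$D$-duel} between $x$ and $y$ is won by $\COND_D(\{x,y\})$. If $x=y$, a fair coin decides it. For $P(x)>0$, let
\[
\alpha(x)=\Pr_{y\sim P}[x\text{ wins a $P$-duel},\ y\text{ wins a $Q$-duel}],\quad
\beta(x)=\Pr_{y\sim Q}[y\text{ wins a $P$-duel},\ x\text{ wins a $Q$-duel}].
\]
The subroutine $\Ratio(x,w)$ repeats both experiments $\lceil\lambda w/\delta^3\rceil$ times. It returns $1$ if $\hat\alpha<\delta/(12w)$, and $\min\{1,\hat\beta/\hat\alpha\}$ otherwise.

\begin{lemma}\label{lem:ratio}
W.h.p., $\Ratio(x,w)$ returns $1$ or $\min\{1,Q(x)/P(x)\}\pm\delta$. For any set of at most $w$ finite scales, it w.h.p.\ returns the latter for each $x$ in these scales outside a set of $P$-mass at most $\delta$.
\end{lemma}

The samples $y$ used by $\Weigh$ and $\Ratio$ can be drawn in the first batch. Each subroutine then takes one batch once its input is known.

\section{Related Work}

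From ordinary samples, equivalence testing costs $\Theta(\max\{n^{2/3}/\eps^{4/3},\sqrt n/\eps^2\})$~\cite{BFRSW,Val,CDVV}. With fully adaptive conditional samples and fixed $\eps$, it costs $\tilde\Theta(\log\log n)$~\cite{FJOPS,CCK}. Adar, Fischer and Levi~\cite{AFL} extended the upper bound to distance estimation. For non-adaptive testers, a lower bound of $\Omega(\log n)$ is due to~\cite{ACK} and an upper bound of $\tilde O(\log^{12}n/\eps^2)$ to~\cite{KT}, and Kamath~\cite{Kam} closed the gap. We know of no published tester with a constant number of rounds and $o(\log n)$ queries.

\paragraph*{Comparison with earlier techniques.} Measuring a sample against random sets of geometrically decreasing density is the method of~\cite{FJOPS,CCKM,AFL}. Lemma~\ref{lem:weigh} is a version of it in which an exact identity replaces concentration arguments. Lemma~\ref{lem:ratio} follows the idea of~\cite{CRS} of comparing a point with samples of similar mass. Our savings come from measuring many samples as one set, and from using queries on sets of samples to find pairs of similar mass. As in~\cite{BFRSW,DK}, an independent sample neutralizes the heavy classes in a collision statistic.

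Our hard instances hide geometrically growing layers at a random offset, as do those of~\cite{ACK,CCK}. They also mask informative collisions by uninformative ones, as in the $n^{2/3}$ lower bound~\cite{BFRSW,Val}. We pass to an idealized oracle by comparing probabilities transcript by transcript, a method known in cryptography as the H-coefficient technique~\cite{Pat}.

\section{An Efficient One-Round Adaptive Estimator}

\begin{theorem}\label{thm:est}
There is a one-round adaptive algorithm that makes $\tilde O(\log^{3/4}n/\eps^8)$ queries and, with probability at least $2/3$, outputs $d_{TV}(P,Q)\pm\eps$.
\end{theorem}

Running it with $\eps/3$ in place of $\eps$ gives an equivalence tester.

\subsection{High-Level Overview}

We have $d_{TV}(P,Q)=\E_{x\sim P}f(x)$, where $f=1-\min\{1,Q/P\}$. Cut the scales into about $\sqrt L$ blocks of about $\sqrt L$ scales each, and let $k\approx L^{1/4}$. The blocks of mass above roughly $1/k$ contain about $L^{3/4}$ scales in total, so $\Ratio$ can handle them.

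For a lighter block, sampling from $S_t$ with a suitable $t$ skips all earlier blocks. Among $k$ such samples, usually at most one falls in the block. If one does, it carries nearly all the mass of the set of samples. We can therefore weigh it in the second batch without knowing which sample it is, and one measurement serves $k$ samples.

\subsection{Algorithm Description}

Let $k=\lceil L^{1/4}\rceil$, $B=\lceil\sqrt L\rceil$, $d=\lceil\lambda B/\delta\rceil$ and $w=\lceil122kd/\delta^2\rceil$. Choose $e_1$ uniformly in $\{d,\dots,2d-1\}$, and put $e_0=0$ and $e_j=e_1+(j-1)d$ for $j\in[B]$. \emph{Block} $j\in[B]$ consists of the elements with scale in $I_j=\{e_{j-1},\dots,e_j-1\}$. The remaining elements, all lighter than $p^*$, form block $B+1$. Let $\Locate(x)$ be the least $j\in[B]$ such that $\{x\}$ beats $2^{-e_j}$, or $B+1$ if there is none.

\begin{enumerate}
\item Apply $\Locate$ to $\lceil\lambda k/\delta^2\rceil$ samples from $P$. Let $H\subseteq[B]$ consist of $1$ and of all indices within distance one of a value returned at least $\lambda/10$ times.
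\item Let $A_1$ be the average of $\mathbf 1[\Locate(x)\in H]\,(1-\Ratio(x,w))$ over $\lceil1/\delta^2\rceil$ new samples $x\sim P$.
\item Let $A_2$ be the average of $\lceil B/(k\delta^2)\rceil$ independent copies of the following value $V$.
\begin{enumerate}
\item Choose $j\in[B]$ uniformly. Let $X$ be the set formed by $k$ samples from $\pi_t$, where $t=2^{-e_{j-1}-\lambda}$.
\item Compute $\hat P=\Weigh(P,X,I_j)$ and $\hat Q=\Weigh(Q,X,I_j)$. Let $\hat\tau$ be the frequency of the event $\COND_P(X\cup y)\in X$ over $\lceil\lambda/\delta^3\rceil$ samples $y\sim P$.
\item If $X\neq\emptyset$, $j\notin H$, $\hat\tau\ge4\delta$ and $2^{-e_j+2\lambda}\le\hat P\le2^{-e_{j-1}-2\lambda}$, set $V=\frac Bk\,\hat\tau\,(1-\min\{1,\hat Q/\hat P\})$. Otherwise set $V=0$.
\end{enumerate}
\item Output $A_1+A_2$.
\end{enumerate}

\paragraph*{Query complexity and adaptivity.} The three steps make $O(\lambda^2kB/\delta^2)$, $O(\lambda w/\delta^5)$ and $O(\lambda Bd/(k\delta^6))$ queries. The total is $O(\lambda^2L^{3/4}/\delta^8)$. The first batch draws all samples from $P$, $Q$ and $\pi_t$. All other queries depend only on these samples, because $H$ is used only to compute the output.

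\subsection{Technical Analysis}

Call $x$ \emph{exceptional} if one of the following holds:
\begin{itemize}
\item $\scl(x)$ is within $3\lambda$ of one of $e_1,\dots,e_B$;
\item $Q(x)>P(x)/\delta$;
\item $Q(x)\ge\delta P(x)$ and $Q\{y:Q(y)\le Q(x)\}\le\delta^2$.
\end{itemize}
The first kind has expected $P$-mass at most $(6\lambda+1)/d\le7\delta$. Each of the other two has $P$-mass at most $\delta$. So, with probability $0.99$, the set $\mathcal E$ of exceptional elements has $P(\mathcal E)=O(\delta)$. Fix such an $e_1$.

If $P(x)\ge p^*$, then by Lemma~\ref{lem:sets}(a), $\Locate(x)$ is w.h.p.\ within one of the block of $x$, and equal to it if $x\notin\mathcal E$. Hence w.h.p.\ $H$ contains every block in which the elements with $P(x)\ge p^*$ have total mass at least $\delta^2/k$. Fix such an $H$.

Let $m_j$ be the $P$-mass of block $j$, and $\tau_j$ that of all later blocks. For $j\in[B]\setminus H$ we have $m_j\le2\delta$. If also $\tau_j\ge\delta$, then all of block $j$ is heavier than $p^*$, so $m_j\le\delta^2/k$.

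\begin{lemma}\label{lem:light}
$\E V=\sum_{j\in[B]\setminus H}\ \sum_{x\text{ in block }j}P(x)f(x)\pm O(\delta)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:est}]
Since $|H|\le61k/\delta^2$, the blocks in $H$ span at most $w$ scales. By Lemma~\ref{lem:ratio}, $\E A_1$ is within $O(\delta)$ of the sum of $P(x)f(x)$ over these blocks. Block $B+1$ has mass less than $\delta$. With Lemma~\ref{lem:light}, this gives $\E(A_1+A_2)=d_{TV}(P,Q)\pm O(\delta)$. As $0\le V\le B/k$ and $\E V=O(1)$, both averages have variance $O(\delta^2)$. Chebyshev's inequality and a small enough $c$ finish the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:light}]
Fix $j\notin H$. Its contribution to $\E V$ is $\E[V\mid j]/B$. Suppose $\hat P$ lies in the range of step 3(c). W.h.p.\ it is then accurate, so some sample lies in block $j$ and none in an earlier block. Also, the probability that $\hat\tau$ estimates lies in $[\tau_j,\tau_j+m_j]$, up to a negligible error. If $\tau_j<\delta$, then w.h.p.\ $\hat\tau<4\delta$, and the contribution is negligible.

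Now let $\tau_j\ge\delta$. Then w.h.p.\ $\hat\tau=(1\pm O(\delta))\tau_j$ whenever $\hat P$ is in range. Lemma~\ref{lem:sets}(b) gives $\pi_t(x)\le P(x)/\tau_j$ on block $j$, so a sample falls in the block with probability at most $m_j/\tau_j\le\delta/k$. Up to negligible terms, it follows that:
\begin{itemize}
\item the whole contribution of $j$ is $O(m_j)$;
\item the outcomes with two or more samples in the block contribute $O(\delta m_j)$;
\item the outcomes containing a given $x$ of the block contribute $O(P(x))$.
\end{itemize}
The blocks outside $H$ with $\tau_j<5\delta$ have total mass at most $7\delta$. So it remains to treat $\tau_j\ge5\delta$ and the outcomes whose only sample in block $j$ is a given $x\notin\mathcal E$.

By Lemma~\ref{lem:sets}(b,c), these outcomes have probability $(1\pm O(\delta))kP(x)/\tau_j$, and w.h.p.\ the other samples lie in later blocks. At most $2^{e_j-\lambda}$ elements $y$ have $Q(y)>2^{-e_j+\lambda}$. Each $y$ in a later block has $\pi_t(y)\le2^{1-e_j}/\delta$ by Lemma~\ref{lem:sets}(b). So w.h.p.\ the other samples all have both masses at most $2^{-e_j+\lambda}$. Since $P(x)\ge2^{-e_j+3\lambda}$, we get
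\[
P(X)=(1\pm\delta)P(x),\qquad Q(x)\le Q(X)\le Q(x)+\delta P(x).
\]
Both $P(X)$ and $Q(X)$ are negligible, because $j>1$ and $x\notin\mathcal E$. Thus $\tau_P(X)\ge\delta$, and by Lemma~\ref{lem:weigh}, $\hat P$ is w.h.p.\ accurate and in range.

If $Q(x)\ge\delta P(x)$, then $x\notin\mathcal E$ gives $\tau_Q(X)\ge\delta^2/2$ and $\lceil\log(1/Q(X))\rceil\in I_j$, so $\hat Q$ is w.h.p.\ accurate too. Otherwise, w.h.p.\ $0\le\hat Q\le4\delta P(x)$. In both cases $V=\frac Bk\tau_j(f(x)\pm O(\delta))$. These outcomes therefore contribute $P(x)(f(x)\pm O(\delta))$. Summing over $x$ and $j$ proves the lemma.
\end{proof}

\section{A Near-Optimal Two-Round Adaptive Tester}

\begin{theorem}\label{thm:test}
There is a two-round adaptive algorithm that makes $(\log n)^{8/17}\cdot\mathrm{poly}(\log\log n,1/\eps)$ queries and, with probability at least $2/3$, accepts if $P=Q$ and rejects if $d_{TV}(P,Q)\ge\eps$.
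\end{theorem}

\subsection{High-Level Overview}

Suppose we have $q$ queries, and the disagreement between $P$ and $Q$ is spread over $w$ scales. For large $w$, we draw $L/w$ lists of $qw/L$ samples, each from $\pi_t$ with a random $t$. In some list, the heaviest sample lies within $L/q$ scales of $t$. The second batch narrows this range by a factor $qw/L$, and the third tries every remaining scale. This works if $q^3\ge L^2/w$.

For small $w$, we look for \emph{ties}, meaning pairs of samples with nearly the same $P$-mass. If $Q/P$ differs across a tie, we see this directly. If it does not, tied samples tend to come from the same one of the two distributions. The second batch discards all samples heavier than a random pivot. The third finds the ties among the $\sqrt q$ heaviest remaining samples by querying $q$ random subsets. We get about $q^{3/2}/w$ informative ties against noise $q^{1/4}$, which works if $w\le q^{5/4}$. The two conditions cover every $w$ once $q=L^{8/17}$.

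\subsection{Algorithm Description}

Let $M=(P+Q)/2$ and
\[
\Lambda=\lceil\lambda/\delta\rceil,\quad h=\max\{\Lambda,\lceil L^{1/17}\rceil\},\quad q=h^8,\quad\gamma=h^{-4},\quad N=\Lambda^{14}q,\quad J=4\Lambda\gamma N.
\]
The tester runs \textsf{DenseTest}, \textsf{SparseTest} and $\Lambda^3$ independent copies of \textsf{TieTest} in parallel. It rejects if any of them does.

\paragraph*{\textsf{DenseTest}.} Draw $\Lambda$ samples $x\sim P$. Reject if $\Ratio(x,3\Lambda q)<1-\eps/4$ for one of them.

\paragraph*{\textsf{SparseTest}.}
\begin{enumerate}
\item Form $\Lambda h^7$ independent lists. For each, choose an integer $e\in[-h^9,h^{17}]$ uniformly and draw $h$ samples from $\pi_t$, where $t=\min\{1,2^{-e}\}$. Let $X$ be the set of these samples. Ignore empty lists.
\item For each list, draw $\hat x=\COND_P(X)$. Test whether $X$ beats $2^{-e'}$ for every multiple $e'$ of $q$ with $\max\{e,0\}\le e'\le e+2h^9$. The list is a \emph{candidate} if some test succeeds. Let $\hat e$ be the least successful $e'$.
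\item Take the $\Lambda^3$ candidates with smallest $e$, or all candidates if there are fewer. For each of them, each integer $i\ge0$ with $|i-\hat e|\le2q$, and each $D\in\{P,Q\}$, estimate $a_D(\{\hat x\},2^{-i})$ and $b_D(\{\hat x\},2^{-i})$ to within $\delta^3$ w.h.p. Reject if corresponding estimates for $P$ and $Q$ differ by more than $2\delta^3$.
\end{enumerate}

\paragraph*{\textsf{TieTest}.}
\begin{enumerate}
\item Draw $z\sim P$, a list $R$ of $\lfloor1/(4\Lambda\gamma)\rfloor$ samples from $P$, a list $Y$ of $\lfloor q/10\rfloor$ samples from $M$, and a list $X$ of $N$ samples from $M$. Each entry $u$ of $X$ has a uniform sign $\sigma_u$, and is drawn from $P$ if $\sigma_u=1$ and from $Q$ if $\sigma_u=-1$.
\item \emph{Keep} an entry of $R$, $Y$ or $X$ if $z$ wins more than half of $\lambda$ $P$-duels against it. Let $R'$ be the set of kept elements of $R$.
\item \emph{Select} a kept entry $u$ of $X$ if it is the answer to more than half of $\lambda$ queries $\COND_P(R'\cup u)$. In the same batch, make $\lambda^2J^2$ \emph{probes}. A probe forms a list $A$ by taking each kept entry of $X$ and $Y$ independently with probability $1/J$. If $A$ is nonempty, it does two things.
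\begin{enumerate}
\item It estimates the conditional probabilities on $A$ of all elements of $A$, under both $P$ and $Q$, to within $\delta^2$ w.h.p. It rejects if corresponding estimates differ by more than $2\delta^2$.
\item It makes three more queries $\COND_P(A)$. Suppose the first two answers are distinct elements, each occurring once in $A$, and the third is one of these two. Then it records the third as the winner of a duel between the two entries.
\end{enumerate}
\end{enumerate}
Duels between two entries holding the same element are supplied by fair coins. Consider the first $2\lambda$ duels recorded for a pair of entries. The pair is \emph{close} if each entry wins at least $\lambda/2$ of them, and \emph{tied} if each wins exactly $\lambda$. A pair with fewer than $2\lambda$ duels is neither. A selected entry \emph{survives} if it is close to no kept entry of $Y$. Let $E$ be the set of tied pairs of survivors. The test rejects if
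\[
Z:=\sum_{\{u,v\}\in E}\sigma_u\sigma_v>\Lambda^3\sqrt{|E|}.
\]

\paragraph*{Query complexity and adaptivity.} The numbered steps are the three batches, with all unconditioned samples drawn in the first. \textsf{DenseTest} needs only two. Each list of \textsf{SparseTest} has $O(h)$ values of $e'$, and $J^2=16\Lambda^{30}q$. So every step makes $\Lambda^{O(1)}q$ queries, as Theorem~\ref{thm:test} requires.

\subsection{Technical Analysis}

\begin{lemma}\label{lem:equal}
If $P=Q$, the tester accepts with probability at least $2/3$.
\end{lemma}
\begin{proof}
W.h.p.\ no rejection is caused by $\Ratio$ or by a comparison of estimates. In \textsf{TieTest}, the signs are independent of $E$. Given $E$, the statistic $Z$ thus has mean $0$ and variance $|E|$. It exceeds its threshold with probability at most $\Lambda^{-6}$ in each of the $\Lambda^3$ copies.
\end{proof}

From now on, let $d_{TV}(P,Q)\ge\eps$. Call $x$ a \emph{target} if $Q(x)\le(1-\eps/2)P(x)$ and $P\{y:P(y)\le P(x)\}\ge2\delta$. Write $M_r(x)=M\{y:|\scl(y)-\scl(x)|\le r\}$, and let $w=\Lambda^2h^{10}$ in this section. A target $x$ is
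\begin{itemize}
\item \emph{dense} if $M_0(x)\ge1/(3\Lambda q)$;
\item \emph{sparse} if $M_{2h^9}(x)\le\delta/(8h)$;
\item \emph{medium} if $M_0(x)\ge1/w$ and $M_\lambda(x)\le1/q$.
\end{itemize}
We state three lemmas, deduce the theorem, and then prove them.

\begin{lemma}\label{lem:tri}
The targets of one of the three kinds have $P$-mass at least $\eps/7$.
\end{lemma}
\begin{lemma}\label{lem:sparse}
If the sparse targets have $P$-mass at least $\eps/7$, then \textsf{SparseTest} rejects with probability at least $2/3$.
\end{lemma}
\begin{lemma}\label{lem:medium}
If the medium targets have $P$-mass at least $\eps/7$, then one copy of \textsf{TieTest} rejects with probability $\Omega(\Lambda^{-2})$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
Lemma~\ref{lem:equal} covers $P=Q$. Otherwise apply Lemma~\ref{lem:tri}. The dense targets occupy at most $3\Lambda q$ scales. If they have mass at least $\eps/7$, Lemma~\ref{lem:ratio} shows that \textsf{DenseTest} rejects w.h.p. The other two cases follow from Lemmas~\ref{lem:sparse} and~\ref{lem:medium}.
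\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tri}]
Since $\E_{x\sim P}f(x)\ge\eps$, the targets have $P$-mass at least $\eps/2-2\delta$. For any $r$, the elements of finite scale with $M_0(x)\le\delta M_r(x)/(2r+1)$ have $M$-mass at most $\delta$, by summing over scales. Their $P$-mass is at most $2\delta$. Discard them for $r=2h^9$ and for $r=\lambda$. Targets of mass at least $\eps/2-6\delta\ge3\eps/7$ remain. A remaining target that is not sparse has $M_0(x)\ge\delta^2/(40h^{10})\ge1/w$. If it is not medium either, then $M_0(x)\ge\delta/(3\lambda q)$, so it is dense.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sparse}]
Let $i^*=\lfloor\log(1/p^*)\rfloor$. For a sparse target $x$, the scales beyond $\scl(x)+2h^9$ carry $P$-mass at least $\delta$. Hence $i^*>\scl(x)+2h^9$ and $\tau_P(\{x\})\ge\delta$.

Call a list \emph{good} if it contains a sparse target $x$ with $e+\lambda\le\scl(x)\le e+h^9$, and all its other entries have scale greater than $\scl(x)+\lambda$. For a given $x$, the condition on $e$ holds with probability at least $1/(4h^8)$, and then $\pi_t(x)\ge P(x)/2$. By Lemma~\ref{lem:sets}(b), another entry has scale in $[e-\lambda,\scl(x)+\lambda]$ with probability at most $2M_{2h^9}(x)/\delta\le1/(4h)$. It has a smaller scale with negligible probability. So a list is good with probability at least
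\[
\frac1{4h^8}\cdot h\cdot\frac{\eps}{14}\cdot\frac12=\frac{\eps}{112h^7},
\]
and w.h.p.\ a good list exists. By Lemma~\ref{lem:sets}(a), it is w.h.p.\ a candidate with $\scl(x)-\lambda<\hat e\le\scl(x)+q+2$. Also, w.h.p.\ $\hat x=x$.

Call a list \emph{early} if $e+2h^9+\lambda<i^*$. Good lists are early. By Lemma~\ref{lem:sets}(a,b), w.h.p.\ every early candidate has an entry $y$ with $e-\lambda\le\scl(y)\le e+2h^9+\lambda$. Such a $y$ has $\pi_t(y)\le P(y)/\delta$, and each $y$ qualifies for at most $3h^9$ values of $e$. So, up to a negligible term, the expected number of early candidates is at most
\[
\Lambda h^7\cdot h\cdot\frac{3h^9}{\delta h^{17}}=\frac{3\Lambda}\delta\le\Lambda^2.
\]
With probability $1-O(1/\Lambda)$, step 3 therefore processes all of them, including a good one.

For that list, step 3 tries the power of two $t\in(P(x)/2,P(x)]$. There $a_P,b_P\ge\delta/6$ by Lemma~\ref{lem:weigh}. If $|a_P-a_Q|$ and $|b_P-b_Q|$ were both at most $4\delta^3$, the same lemma would give $Q(x)=tb_Q/a_Q\ge(1-O(\delta^2))P(x)$. This is impossible for a target, so the test rejects w.h.p.
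\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:medium}]
\emph{Step 1: a favourable choice of $z$, $R$ and $Y$.} Sort the medium targets by decreasing $P$-mass. Each has mass at most $2/q\le\gamma$. Cut them into consecutive groups of $P$-mass in $[\gamma,2\gamma]$, and cut the groups into disjoint consecutive triples, discarding leftovers. There are at least $\eps/(50\gamma)$ triples.

The \emph{slab} of a triple is the interval of scales that it spans, extended by $\lambda$ on both sides. The interiors of the spanned intervals are disjoint, and the rest of each slab has $M$-mass at most $2/q$. Also, the medium targets occupy at most $w$ scales, and consecutive triples share at most one. By Markov's inequality, at least half of the triples have a slab of $M$-mass at most $\Lambda\gamma$ and occupy at most $\Lambda w\gamma$ scales.

With probability at least $\eps/100$, the pivot $z$ lies in the first group of such a triple. Given this, with probability at least $|R|\gamma(1-2\Lambda\gamma|R|)\ge1/(16\Lambda)$, the list $R$ has exactly one entry $z'$ in the slab, and $z'$ lies in the third group.

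Let $G$ consist of the elements of the middle group that are more than $\lambda$ scales away from $z$, from $z'$ and from every entry of $Y$. A medium target is within $\lambda$ scales of an entry of $Y$ with probability at most $1/10$. So, with probability at least $4/5$, we have $P(G)\ge\gamma/2-4/q\ge\gamma/3$. W.h.p.\ $Y$ also meets every scale of $M$-mass at least $\lambda/q$. Finally, w.h.p.\ all entries of $R$ and $Y$ of $P$-mass at most $P(z)/2$ are kept, and none of mass at least $2P(z)$ is.

All these events hold together with probability $\Omega(\eps/\Lambda)=\Omega(\Lambda^{-2})$. Fix such $z,R,Y$ and such a choice of kept entries of $R$ and $Y$. We show that the test now rejects with probability at least $1/2$.

Since $G$ is nonempty, $z'$ is kept. The other elements of $R'$ lie beyond the light end of the slab, so $P(z')\le P(R')\le2P(z')$. Therefore, w.h.p., every entry of $X$ in $G$ is selected, and every selected entry $u$ satisfies
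\begin{equation}\label{eq:sel}
P(z')/4\le P(u)\le2P(z).
\end{equation}

\emph{Step 2: the probes record all the duels that matter.} Condition on the first two batches, the lists $A$, and the pair (if any) for which each probe records a duel. The recorded winners are then independent $P$-duels. We may thus complete every record to $2\lambda$ duels with independent imaginary ones. The result is a table of independent $P$-duels, which we call the \emph{completed experiment}.

W.h.p.\ at most $J$ entries of $X$ and $Y$ lie in the slab, and no entry beyond its heavy end is kept. The entries beyond its light end have total $P$-mass at most $2N2^{-\lambda}P(z')\le P(z')/4$. Let $u$ and $v$ be kept entries such that $u$ satisfies \eqref{eq:sel} and $P(v)/P(u)\in[1/4,4]$. With probability at least $1/(4J^2)$, a probe contains $u$, $v$ and no other entry in the slab. In that case
\begin{equation}\label{eq:probe}
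P(u)/P(A)\ge1/24\quad\text{and}\quad P(v)/P(A)\ge1/24.
\end{equation}
If $u$ and $v$ hold distinct elements, such a probe records a duel between them with constant probability. So w.h.p.\ every such pair gets $2\lambda$ duels. Pairs with mass ratio outside $[1/4,4]$ are w.h.p.\ neither close nor tied in the completed experiment. Hence the actual and completed experiments w.h.p.\ give the same $E$, and we analyze the latter.

\emph{Step 3: discordant ties are detected.} Let $\theta=(P-Q)/(P+Q)$. Given its element $x$, an entry of $X$ has expected sign $\theta(x)$, and $\theta\ge\eps/4$ on $G$. Call $\{u,v\}\in E$ \emph{discordant} if $u\in G$ and $\theta(v)<0$. Then $Q(u)/Q(v)\le(1-\eps/2)P(u)/P(v)$. W.h.p.\ some probe satisfies \eqref{eq:probe} for this pair. In that probe, the conditional probability of $u$ or $v$ differs between $P$ and $Q$ by more than $4\delta^2$, so the test rejects w.h.p. Let $Z'$ be $Z$ without the discordant terms. It remains to show that $Z'>\Lambda^3\sqrt{|E|}$ with probability at least $2/3$.

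\emph{Step 4: the statistic is large.} In the completed experiment, the entries of $X$ survive independently. Let $\nu(x)$ be the probability that an entry equals $x$ and survives. It vanishes if $P(x)=0$. Elements of $G$ survive w.h.p., and \eqref{eq:sel} confines survivors to the slab. Thus
\[
\nu(G)\ge P(G)/4\ge\gamma/12,\qquad\nu([n])\le2\Lambda\gamma.
\]
Every scale has $\nu$-mass at most $\lambda/q$. To see this, take a scale of $M$-mass greater than $\lambda/q$ that is compatible with \eqref{eq:sel}. It lies beyond $\scl(z)+\lambda$, because $z$ is medium. So it contains a kept entry of $Y$, and each of its elements is w.h.p.\ close to that entry.

Two survivors $x,y$ are tied with probability
\[
\kappa(x,y)=\binom{2\lambda}{\lambda}\frac{P(x)^\lambda P(y)^\lambda}{(P(x)+P(y))^{2\lambda}}
=\binom{2\lambda}{\lambda}\int_0^\infty P(x)^\lambda e^{-sP(x)}\,P(y)^\lambda e^{-sP(y)}\,\frac{s^{2\lambda-1}\,ds}{(2\lambda-1)!}.
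\]
The integral shows that $\kappa$ is positive semidefinite. If the scales of $x$ and $y$ differ by at least $3$, then $\kappa(x,y)\le(16/25)^\lambda$. Hence $\sum_y\nu(y)\kappa(x,y)\le6\lambda/q$ for all $x$. Terms of $Z'$ from disjoint pairs of entries are independent, so
\[
\E|E|\le N^2\cdot2\Lambda\gamma\cdot\frac{6\lambda}q=O(\Lambda^{30}h^4),\qquad
\operatorname{Var}Z'\le\E|E|+N^3\cdot2\Lambda\gamma\Big(\frac{6\lambda}q\Big)^2=O(\Lambda^{45}h^4).
\]

One pair of entries contributes to $\E Z'$ the sum of $\nu(x)\theta(x)\nu(y)\theta(y)\kappa(x,y)$ over the non-discordant $(x,y)$. The part with $x,y\notin G$ is nonnegative, since $\kappa$ is positive semidefinite. The terms with exactly one of $x,y$ in $G$ are nonnegative one by one. For the part with $x,y\in G$, cut each scale into $\lambda$ cells, within which masses differ by a factor of at most $1+1/\lambda$. Within a cell, $\kappa\ge\frac1{2\sqrt\lambda}(1-\lambda^{-2})^\lambda\ge1/\lambda$. As $G$ meets at most $\lambda\Lambda w\gamma$ cells, the Cauchy--Schwarz inequality gives
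\[
\E Z'\ge\binom N2\frac{\eps^2}{16\lambda}\cdot\frac{(\gamma/12)^2}{\lambda\Lambda w\gamma}=\Omega\Big(\frac{N^2\gamma}{\Lambda^3w}\Big)=\Omega(\Lambda^{23}h^2).
\]
By the inequalities of Chebyshev and Markov, with probability $1-O(1/\Lambda)$ we have $Z'\ge\E Z'/2$ and $|E|\le\Lambda^{32}h^4$. Then $Z'>\Lambda^{19}h^2\ge\Lambda^3\sqrt{|E|}$.
\end{proof}

\section{A Matching Lower Bound}

\begin{theorem}\label{thm:lower}
Every two-round adaptive algorithm that distinguishes $P=Q$ from $d_{TV}(P,Q)\ge1/13$ with probability at least $2/3$ makes $\Omega\big((\log n)^{8/17}/(\log\log n)^{56/17}\big)$ queries.
\end{theorem}

\subsection{High-Level Overview}

Every element gets a random height, and its mass grows geometrically with the height. A query then essentially returns the highest previously seen element of its set. The exception is a set so large that its unseen elements outweigh that element. The two distributions differ only in a window of heights at a hidden offset. We divide the window into bins that have the same mass under both, so a query is useless unless it resolves heights within a bin. Two shifting arguments show that three batches of $q$ queries do this for only about $\sqrt q$ bins. Heavy heights on which $P$ and $Q$ agree then ensure that each such bin yields only $o(1/\sqrt q)$ squared Hellinger distance.

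\subsection{Description of the Hard Instances}

The notation in this section is independent of the earlier parameters. Let $q$ be a large eighth power, and put
\[
g=2\lceil5\ln q\rceil,\quad K=q^{1/8},\quad m=gq,\quad W=g^4q^{1/4},\quad w=mW,\quad U=gqw/K=g^6q^{17/8},\quad\rho=q^3.
\]
We show that three batches of $q$ queries each do not suffice when $n\ge\rho^{3U}$. This gives the theorem, since $\log\rho^{3U}=O(q^{17/8}\log^7q)$. All asymptotics are as $q\to\infty$.

Choose an offset $s\in[U]$ uniformly. The possible \emph{heights} are the floor $0$, the window $s+1,\dots,s+w$, and $\cp=s+w+1$. The window is cut into $m$ \emph{bins} of $W$ consecutive heights. In each bin, an independent uniform bijection assigns the \emph{types} $1,\dots,W$ to the heights. The first $g$ types are \emph{masks}, with $\phi(a)=1/(2g)$. The others are \emph{light}, with $\phi(a)=1/(2(W-g))$.

In the \textsc{yes} case, $\phi_P=\phi_Q=\phi$. In the \textsc{no} case, this holds only on masks. On half of the light types $(\phi_P,\phi_Q)=(\frac32\phi,\frac12\phi)$, and on the other half the two values are exchanged.

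For a window height $h$ of type $a$, let $\mu(h)=\phi(a)/m$ and $\mu_D(h)=\phi_D(a)/m$. At the floor and the cap, let $\mu=\mu_D=1$. At all other integers, let both be $0$. Each element of $[n]$ independently takes height $h>0$ with probability $\mu(h)\rho^{-h}$, and height $0$ otherwise. Its $D$-\emph{weight} is $\rho^h\mu_D(h)/\mu(h)$. Normalizing these weights gives $D\in\{P,Q\}$.

Each possible height has at least $\rho^U$ elements in expectation. So, with probability $1-o(1)$, all these counts are within a factor $1+o(1)$ of their means. Both total weights are then $(3+o(1))n$, and in the \textsc{no} case
\[
d_{TV}(P,Q)=\tfrac16\sum_h|\mu_P(h)-\mu_Q(h)|+o(1)=\tfrac1{12}+o(1).
\]
By Yao's principle, it suffices to fix a deterministic algorithm and show that its answer sequences in the two cases are at total variation distance $o(1)$.

\paragraph*{An ideal oracle.} Let query $j$ be $\COND_{D_j}(S_j)$, and call $t_j=\lfloor\log_\rho|S_j|\rfloor$ its \emph{threshold}. The floor is always \emph{available} to it. A bin, or the cap, is available if all its heights are at most $t_j-2$. Let $Z(t_j)\in[1,3]$ be the sum of $\mu_{D_j}$ over the available heights. It depends neither on $D_j$ nor on the case.

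The ideal oracle draws a \emph{token} for query $j$, whose height $H_j$ equals an available $h$ with probability $\mu_{D_j}(h)/Z(t_j)$. It also draws an independent uniform ordering $\prec_j$ of $[n]$. Let $y_j$ be the first element of $S_j$ in this ordering. Query $j$ \emph{sees} token $i$ if query $i$ is a fresh query (as defined next) of an earlier batch, $H_i>0$, and $y_i\in S_j$. Let $\tp_j$ be the greatest height that $j$ sees, or $-\infty$ if it sees none.
\begin{itemize}
\item If $\tp_j\le t_j$, the query is \emph{fresh}. Its answer is $y_j$, with height $H_j$.
\item Otherwise, its answer is the $\prec_j$-first of the elements $y_i$ of the highest tokens it sees, with height $\tp_j$.
\end{itemize}
The algorithm receives the answers but not their heights. The ideal run \emph{fails} if one of the following occurs.
\begin{itemize}
\item[(F1)] Some query has $|t_j-\cp|\le1$ or $|t_j-\tp_j|\le1$.
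\item[(F2)] For some fresh $j$ with $t_j\ge1$ and some other query $i$ of the same or an earlier batch, either $y_j$ is the answer to $i$, or $y_j\in S_i$ and $t_i\le t_j-2$.
\end{itemize}

\subsection{Technical Analysis}

Theorem~\ref{thm:lower} follows from the next three lemmas by the triangle inequality.

\begin{lemma}\label{lem:real}
In each case, the real and ideal answer sequences are at total variation distance at most $\Pr[\text{the ideal run fails}]+o(1)$.
\end{lemma}
\begin{lemma}\label{lem:fail}
In each case, the ideal run fails with probability $o(1)$.
\end{lemma}
\begin{lemma}\label{lem:ideal}
The ideal answer sequences of the two cases are at total variation distance $o(1)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:real}]
Fix $s$ and the bijections. A \emph{record} lists all answers with their heights. It determines which queries are fresh and whether the run fails. It suffices to show that the real probability of each non-failing ideal record is at least $1-o(1)$ times its ideal probability. The latter is
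\begin{equation}\label{eq:ideal}
\prod_{j\text{ fresh}}\frac{\mu_{D_j}(H_j)}{|S_j|Z(t_j)}\prod_{j\text{ not fresh}}\frac1{c_j},
\end{equation}
where $c_j$ is the number of highest tokens seen by $j$.

Let $V$ be the set of answers. Suppose two fresh queries $i,j$ have the same answer, and $i$ is not in a later batch than $j$. Then $t_j=0$, since (F2) does not occur, and so $H_j=0$. If they are in the same batch, then $H_i=0$ likewise. Otherwise $H_i=0$ because $j$ is fresh. Thus every element of $V$ has a single height, and one of positive height is a fresh answer exactly once. Moreover, an element of $V\cap S_j$ of positive height whose token $i$ is not seen by $j$ has height at most $t_i-2\le t_j-1$, again by (F2).

In the real instance, condition on the recorded heights of $V$. Condition also on the event that, for all $j$, no element of $S_j\setminus V$ has height above $t_j$. Since $t_j+1\ne\cp$, this event fails with probability at most
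\[
\sum_j\rho^{t_j+1}\sum_{h>t_j}\mu(h)\rho^{-h}\le3q(1/m+2/\rho)=o(1).
\]
The unavailable heights that are at most $t_j$ lie in at most two bins. So each element of $S_j\setminus V$ has conditional expected weight at most $(Z(t_j)+2/m)/(1-2/\rho)$.

Let $\eta=1/m+q/\rho$. If $j$ is fresh, all positive heights in $V\cap S_j$ are at most $t_j-1$. The expected weight of $S_j$ is then at most $(1+O(\eta))|S_j|Z(t_j)$. If $j$ is not fresh, then $\tp_j\ge t_j+2$. The expected weight of $S_j$ is then at most $(1+O(\eta))c_j$ times the weight of the answer.

The function $\prod_j1/z_j$ is convex for positive $z_j$. By Jensen's inequality, replacing the weight of each $S_j$ by its expectation gives a lower bound on the conditional probability of the recorded answers. We multiply this by the probability of the heights of $V$. For $h>0$, the probability of height $h$ times its $D$-weight equals $\mu_D(h)$. Height $0$ has weight $1$ and probability at least $1-2/\rho$. We obtain \eqref{eq:ideal} times $(1-o(1))(1-O(\eta))^{3q}=1-o(1)$.
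\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fail}]
Given the earlier batches and the other answers of its own batch, $y_j$ is uniform in a set of size at least $\rho^{t_j}$. Event (F2) forbids at most $3q+3q\rho^{t_j-1}$ elements. So (F2) has probability $O(q^2/\rho)=o(1)$.

For the rest of this section, fix all the orderings $\prec_j$. The first batch is entirely fresh, so this fixes the queries of the first two batches. From here on, a token means one of the $2q$ tokens of these two batches. A \emph{state} consists of $s$, the bijections, and the \emph{choice} of each token, which is the floor, the cap, or a pair (bin index, type). The state determines all queries and answers.

Given $s$, token $j$ is \emph{high} if $t_j\ge\cp+2$, and \emph{inner} if $s<t_j<\cp+2$. All other tokens have height $0$. A high token chooses the cap with probability $1/3$, and each bin with probability $1/(3m)$. A second-batch query is \emph{wide} if its set contains $y_i$ for more than $g$ high first-batch tokens $i$. Let $\mathcal G$ be the event that all of the following hold.
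\begin{itemize}
\item[(G1)] We have $s\le U-m$. At most $K$ of the first $2q$ thresholds lie in $[s-m,\cp]$, and none is within $m+2$ of $\cp$.
\item[(G2)] The choice of every token remains available if $s$ is increased by $m$.
\item[(G3)] Every wide query sees a token at the cap.
\item[(G4)] No second-batch query has $|\tp_j-t_j|\le m$.
\end{itemize}
By Markov's inequality, (G1) fails with probability $O(qw/(UK)+qm/U)=o(1)$. Fix an $s$ satisfying it. There are then at most $K$ inner tokens, and only they can violate (G2). This has probability at most $K(m/W+1)/m=o(1)$. Condition (G3) fails with probability at most $q(2/3)^g=o(1)$.

If (G3) holds, only the at most $K$ non-wide queries with threshold in $[s-m,\cp]$ can violate (G4). Each of them can see only a fixed collection of at most $g+K$ tokens. Averaging over the bijections, a token has any given window height with probability at most $1/w$. Such a violation thus has probability at most $K(g+K)(2m+1)/w=o(1)$. Hence $\Pr[\mathcal G]=1-o(1)$.

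Take a state in $\mathcal G$ and increase $s$ by $r$, where $0\le r<m$, keeping everything else. For each $r$ this map is injective. It does not decrease the probability of the state, since all choices remain available and no $Z(t_j)$ increases. By (G4), it preserves the answers of the first two batches and which queries are fresh. So the third batch is unchanged, while its values $\tp_j$ increase by $r$. For a third-batch query $j$ and an integer $z$, we obtain
\begin{equation}\label{eq:shift}
\Pr[\mathcal G,\ \tp_j-t_j=z]\le\frac1m\sum_{r=0}^{m-1}\Pr[\tp_j-t_j=z+r]\le\frac1m.
\end{equation}
The same holds with $\cp$ in place of $\tp_j$. On $\mathcal G$, event (F1) cannot occur in the first two batches. Its probability is therefore at most $o(1)+6q/m=o(1)$.
\end{proof}

For Lemma~\ref{lem:ideal}, consider the multiset formed by $t_j$ and the heights seen by query $j$. The query \emph{opens} a bin if the two largest members of this multiset both lie in that bin.

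\begin{claim}\label{clm:open}
In each case, with probability $1-o(1)$, at most $g\sqrt q$ distinct bins are opened.
\end{claim}
\begin{claim}\label{clm:bin}
Condition on $s$ and on a set of at most $g$ tokens being exactly those in a given bin. Let $p$ and $p'$ be the joint laws of their heights in the two cases. Then $\sum(\sqrt p-\sqrt{p'})^2=O(g^6/W^2)$.
\end{claim}

\begin{proof}[Proof of Lemma~\ref{lem:ideal}]
Reveal $s$ and the choices of all tokens, except for their types. These data have the same law in both cases. Except with probability $m(2q/m)^g=o(1)$, every bin has at most $g$ tokens. Given the data, the exact heights in different bins are independent.

Now compute the answers one query at a time. The revealed data and the computation so far determine whether the next query opens a bin. If it does not, they also determine its answer and whether it is fresh. If it does, we inspect the exact heights of all tokens in that bin. Abort if this calls for more than $g\sqrt q$ distinct bins. By Claim~\ref{clm:open}, that has probability $o(1)$.

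By Claim~\ref{clm:bin}, each new inspection has affinity $\sum\sqrt{pp'}\ge1-O(g^6/W^2)$, whatever the earlier inspections showed. By induction, the whole sequence of inspections has affinity at least
\[
(1-O(g^6/W^2))^{g\sqrt q}=1-O(1/g).
\]
Its two laws are therefore at total variation distance $O(g^{-1/2})=o(1)$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:open}]
Let $\Gamma=\sqrt q$. A high token $u$ lying in a bin is \emph{stuck} if either
\begin{itemize}
\item its bin is one of the $\Gamma$ highest; or
\item some non-wide second-batch query $j$ sees $u$, and the maximum of $t_j$ and the other heights seen by $j$ lies in the bin of $u$ or in one of the next $\Gamma$ bins above it.
\end{itemize}
Given $s$, there are at most $qg$ possible pairs $(j,u)$. Given the rest of the state, each makes $u$ stuck with probability at most $(\Gamma+1)/m$. The expected number of stuck tokens is thus at most $(2q\Gamma+qg(\Gamma+1))/m=O(\sqrt q)$.

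Assume $\mathcal G$. A wide query opens no bin, by (G3). So every bin opened in the second batch contains an inner or a stuck token. Suppose a third-batch query $j$ opens a bin that contains no such token. One possibility is that $|\tp_j-t_j|<W$. By \eqref{eq:shift}, this occurs together with $\mathcal G$ with probability at most $2W/m$. Otherwise, the two highest tokens seen by $j$ lie in the bin. Let $F_j\subseteq\mathcal G$ be this last event.

Take a state in $F_j$ and $r\in[\Gamma]$. Let $u$ be the token of least index that $j$ sees in the bin, and raise $u$ by $r$ bins, keeping its type. Since $u$ is high and not stuck, the new state exists and has the same probability. No second-batch answer changes, and neither does the set of fresh queries. For wide queries this follows from (G3), and for the others from $u$ not being stuck. Hence query $j$ is the same and sees the same tokens.

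In the new state, $u$ is the unique highest token seen by $j$, and its former bin is that of the second highest. The new state thus determines both the old state and $r$. It follows that $\Gamma\Pr[F_j]\le1$.

Altogether, the expected number of opened bins on $\mathcal G$ is at most $K+O(\sqrt q)+q(2W/m+1/\Gamma)=O(\sqrt q)$. Markov's inequality proves the claim.
\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:bin}]
Partition the tokens by equality of type. Given the partition, its parts receive distinct uniformly random heights of the bin, in both cases. So we may take $p,p'$ to be the laws of the partition. Write $p=p_0+p_1+p_2$, according as zero, one, or more pairs of tokens share a light type, and split $p'$ likewise. Each light type has probability at most $1/W$. Hence $p_2$ and $p_2'$ have total mass at most $g^4/W^2$.

Condition on which tokens are masks and on their types. These data have the same law in both cases. The remaining tokens then have distinct types with probability at least $1-g^2/W$, and in that event the partition is determined. So both $p_0$ and $p_0'$ lie pointwise between $(1-g^2/W)\bar p$ and $\bar p$, for one probability distribution $\bar p$.

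Next, fix a partition and a part $\{u,v\}$ of size two, and condition on the types of the other tokens. The tokens $u,v$ share a light type with probability at most $1/W$. Some mask is unused by the others, and $u,v$ both take it with probability $1/(4g^2)$. Replacing the only light collision by this one preserves the partition. Summing over the parts gives $p_1\le(4g^3/W)p_0$ pointwise, and likewise for $p'$.

Thus $p_0+p_1$ and $p_0'+p_1'$ are both $(1\pm O(g^3/W))\bar p$, and
\[
\sum(\sqrt p-\sqrt{p'})^2\le\sum\Big(\sqrt{p_0+p_1}-\sqrt{p_0'+p_1'}\Big)^2+\sum(p_2+p_2')=O(g^6/W^2).\qedhere
\]
\end{proof}

\section{Conclusion}

One round of adaptivity is enough to estimate the distance between two distributions with $\tilde O(\log^{3/4}n)$ conditional samples, for fixed $\eps$. With two rounds, the complexity of equivalence testing is $\tilde\Theta(\log^{8/17}n)$.

We have not shown that the exponent $3/4$ is optimal for estimation. We have also made no attempt to optimize the dependence on $\eps$. The polynomial in Theorem~\ref{thm:test} has high degree, and for $\eps$ small enough in terms of $n$, the non-adaptive tester of~\cite{Kam} makes fewer queries than either of our algorithms.

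\appendix
\section{Missing Proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:sets}]
Suppose $X$ and $Y$ are disjoint, $P(Y)>0$, $P(X)\le a$, and $P(y)\le a$ for all $y\in Y$. Put $T=P(S_t\cap Y)$. Conditioning on $y\in S_t$ for each $y\in Y$ of positive mass gives
\[
1\ge\Pr[T>0]=\sum_yt\,\E\frac{P(y)}{P((S_t\cap Y)\cup y)}\ge tP(Y)\,\E\frac1{a+T}.
\]
Hence
\begin{equation}\label{eq:win}
\Pr[\COND_P(X\cup S_t)\in X]\le\E\frac a{a+T}\le\frac a{tP(Y)}.
\end{equation}
The first inequality also covers queried sets of mass zero, since then $T=0$. For $P(X)>0$, Jensen's inequality shows that the same probability is at least $P(X)/(P(X)+t)$.

For (a), the lower bound is at least $2/3$ if $P(X)\ge2t$. In the other case, take $a=\delta t/6$ and $Y=\{y\notin X:P(y)\le p^*\}$. Then $P(Y)\ge\delta/2$, and \eqref{eq:win} is at most $1/3$.

For (b) and (c), note that $\pi_t(x)=t\Pr[\COND_P(S_t\cup x)=x]\le t$. The two bounds above give the first assertions of (b) and (c). There are at most $2^{-\lambda}/t$ elements of mass above $2^\lambda t$, which gives the last assertion of (b). It also shows that $S_t$ avoids all these elements with probability at least $1-2^{-\lambda}$. Conditioning on this before applying Jensen's inequality gives the last assertion of (c).
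\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weigh}]
If $D(X)=0$, then $b_D=0$, because $y\sim D$ has positive mass. Otherwise, put $\Sigma=\sum_{y\notin X}\E[D(y)/D(X\cup S_t\cup y)]$. Then $a_D=t\Sigma$ and $b_D=D(X)\Sigma$, which proves the identity.

Let $D(X)/2<t\le D(X)$. If $D(y)\le D(X)$, then $\E D(X\cup S_t\cup y)\le3D(X)$. Jensen's inequality gives $b_D\ge\tau_D(X)/3$, and the identity gives $a_D\ge b_D/2$.

W.h.p., each probability below $\delta^2/40$ has empirical frequency below $\delta^2/20$, and each other probability is estimated within a factor $1\pm\delta/3$. The assertions about $\Weigh$ follow, since $\tau_D(X)\ge\delta^2/2$ makes both probabilities at least $\delta^2/12$ at the stated index.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ratio}]
If $Q(x)=0$, then $\beta(x)=0$. Otherwise $\alpha(x)=P(x)\Sigma$ and $\beta(x)=Q(x)\Sigma$, where
\[
\Sigma=\sum_y\frac{P(y)Q(y)}{(P(x)+P(y))(Q(x)+Q(y))}.
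\]
So $\beta/\alpha=Q(x)/P(x)$ whenever $\alpha>0$. If $\alpha<\delta/(24w)$, the output is w.h.p.\ $1$. Otherwise, w.h.p.\ $\hat\alpha=(1\pm\delta/4)\alpha$ and $\hat\beta=\beta\pm(\delta/4)\max\{\alpha,\beta\}$, so $\min\{1,\hat\beta/\hat\alpha\}$ has error at most $\delta$. This value is w.h.p.\ the output if $\alpha\ge\delta/(6w)$.

Finally, let $F$ be the set of elements of one scale with $\alpha<\delta/(6w)$, and let $x\in F$ minimize $Q$. Against any $y\in F$, the element $x$ wins a $P$-duel with probability at least $1/3$ and loses a $Q$-duel with probability at least $1/2$. Thus $\alpha(x)\ge P(F)/6$, and so $P(F)\le\delta/w$. Summing over the at most $w$ scales completes the proof.
\end{proof}

\end{document}
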